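\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\BER}{\mathrm{BER}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\aTV}{\alpha_{\mathrm{TV}}}
\newcommand{\lip}{\operatorname{lip}}

\title{On the guarantees of average Jacobian regularization\\ in invariance based domain generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shui, Wang and Gagn\'e bounded the error of an invariant representation in an unseen environment through its Dobrushin coefficient. They then proposed to penalize its average Jacobian norm on Dirichlet combinations of samples from the $T$ sources. We prove a bound that contains theirs and depends on this average penalty, computed within each class. It needs no global Lipschitz constant and has no dimension factor. It also applies to deterministic representations and to test environments disjoint from the sources. Such a guarantee holds if and only if the Dirichlet parameter satisfies $\beta\le 1/(T-1)$, and at the critical value our constant is optimal up to a factor $1-1/T$. For test environments that interpolate the sources arbitrarily, we determine the best guarantee attainable by any law of mixing weights, up to universal constants. A simple sampler attains it and needs exponentially less regularization, as a function of $T$, than the choice $\beta=1$.

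\medskip\noindent\textbf{Keywords} Domain Generalization $\cdot$ Representation Learning $\cdot$ Jacobian Regularization
\end{abstract}

\section{Introduction}

A predictor trained in a few environments is often deployed in another one. Domain generalization studies what can be promised in that case. A common strategy is to learn a representation whose class-conditional law is the same in all source environments.

Shui, Wang and Gagn\'e \cite{shui} showed that invariance alone can fail, and argued that the representation should also be smooth. Their theorem measures smoothness by the Dobrushin coefficient, a supremum over all pairs of inputs. Wasserstein bounds use another supremum, a global Lipschitz constant or modulus of continuity \cite{shen,kumar}. The algorithm of \cite{shui} controls much less: the \emph{mean} Jacobian norm at random convex combinations of source samples. A representation can make this mean small and still change abruptly on a set of small probability. \emph{Does the mean Jacobian norm bound the test error? If so, how should the convex combinations be drawn?}

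\paragraph{Contributions}
(1) We show that the bound of \cite{shui} cannot explain the benefit of regularization. In binary classification, whenever it beats guessing, it is improved by raising the Dobrushin coefficient to one (Proposition~\ref{prop}). (2) We prove a stronger bound in which the mean Jacobian norm pays for the part of the shift covered by the convex combinations (Theorem~\ref{main}). (3) We show that its constants are tight, up to a factor $1-1/T$ in one term, and that $\beta=1/(T-1)$ is an exact threshold (Theorem~\ref{tight}). (4) For arbitrary interpolations of the sources, we give a sampler that is optimal up to universal constants, for every $T$ and every level of regularization (Theorem~\ref{minimax}).

\section{Background and Motivation}

There are $T\ge2$ source environments $\calS_1,\dots,\calS_T$ and a test environment $\calT$. Inputs lie in a closed convex set $\calX\subseteq\R^d$, and there are $K$ labels. We write $\calS_{t,y}$ and $\calT_y$ for the laws of $x$ given $Y=y$. A representation is a Markov kernel $\Phi(z|x)$, followed by a classifier $h$. For a loss $\calL$, the expected loss at $x$ and the balanced error rates are
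\[
f_y(x)=\E_{z\sim\Phi(\cdot|x)}\calL(h(z),y),\qquad
\BER_{\calT}=\frac1K\sum_y\E_{\calT_y}f_y,\qquad
\BER_{\calS}=\frac1T\sum_{t}\BER_{\calS_t}.
\]
Let $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The Dobrushin coefficient is $\aTV(\Phi)=\sup_{x,x'}\TV(\Phi(\cdot|x),\Phi(\cdot|x'))$.

Suppose that $\calL\in[0,1]$, that $\TV(\calS_i(z|y),\calS_j(z|y))\le\kappa$ for all $i,j,y$, and that $\min_t\TV(\calT_y,\calS_{t,y})\le\epsilon_0$ for all $y$. Theorem 1 of \cite{shui} states that
\begin{equation}\label{old}
\BER_{\calT}\le \BER_{\calS}+\kappa+\aTV(\Phi)\,\epsilon_0 .
\end{equation}
Every nonconstant deterministic embedding has $\aTV=1$, whatever its Jacobian. Randomization can lower $\aTV$, but the source error then rises by more than the last term falls.

\begin{proposition}\label{prop}
Let $\calL$ be the 0--1 loss and let $U$ be the right side of \eqref{old}.
\begin{enumerate}[label=(\alph*)]
\item $U\ge\min\{\epsilon_0,1-1/K\}$ for every $(h,\Phi)$.
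\item If $K=2$, $U<1/2$ and $\aTV(\Phi)<1$, then some $(h',\Phi')$ with $\aTV(\Phi')=1$ has a strictly smaller bound \eqref{old}.
\end{enumerate}
\end{proposition}

For example, if the test inputs lie between the source supports, then $\epsilon_0=1$, and \eqref{old} certifies nothing beyond guessing for any representation. The next section removes this limitation. All proofs are in the appendix.

\section{Theoretical Analysis}

We first define the two objects on which the new bound depends.

\paragraph{Virtual Samples}
For a label $y$, draw $x_t\sim\calS_{t,y}$ independently for $t=1,\dots,T$. Independently draw weights $\gamma$ from a law $\nu$ on the probability simplex $\Delta\subset\R^T$. Let $\mu_y$ be the law of $\tilde x=\sum_t\gamma_tx_t$. This is the construction of \cite{shui}, except that the mixed samples share a label. We assume that the union of the source supports of each class has diameter at most $D$.

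\paragraph{Average Smoothness}
A Borel function $g\ge0$ is a \emph{slope bound} if, for all $y$ and all $a,b\in\calX$,
\begin{equation}\label{slope}
|f_y(b)-f_y(a)|\le\|b-a\|\int_0^1g(a+s(b-a))\,ds .
\end{equation}
For locally Lipschitz $f_y$, any Borel $g$ dominating all the local Lipschitz constants $\lip f_y(x)=\limsup_{x'\to x}|f_y(x')-f_y(x)|/\|x'-x\|$ will do. For the usual embeddings, $g$ is a multiple of the Jacobian norm (Lemma~\ref{jac}). The regularizer is
\[
J=\frac1K\sum_y\E_{\tilde x\sim\mu_y}\,g(\tilde x).
\]

\begin{theorem}\label{main}
Let $\eta\in[0,1]$ and $B\ge1$. Suppose that
\begin{enumerate}[label=\roman*)]
\item the loss takes values in $[0,1]$ and $g$ is a slope bound;
\item $\TV(\calS_i(z|y),\calS_j(z|y))\le\kappa$ for all $i,j,y$;
\item for each $y$ there are a mixture $\calS^\star_y$ of $\calS_{1,y},\dots,\calS_{T,y}$ and a probability distribution $\calM_y$ such that
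\[
\frac1K\sum_y\TV\big(\calT_y,\,(1-\eta)\calS_y^\star+\eta\calM_y\big)\le\epsilon;
\]
\item $\nu=\mathrm{Dirichlet}(\beta,\dots,\beta)$ with $\beta=1/(T-1)$, and $\calM_y\le B\mu_y$ as measures for each $y$.
\end{enumerate}
Then
\begin{equation}\label{new}
\BER_{\calT}\le\BER_{\calS}+(1-\eta)\Big(1-\frac1T\Big)\kappa+\eta\,BDJ+\aTV(\Phi)\,\epsilon .
\end{equation}
For $0<\beta<1/(T-1)$ the same holds with $J$ replaced by $J/((T-1)\beta)$.
\end{theorem}

\noindent\textbf{Discussions}

(1) Every test environment satisfies (iii) for some $\epsilon$, and the bound can be minimized over $\eta$, $B$, $\calS^\star_y$ and $\calM_y$. Taking $\eta=0$ and the nearest source for $\calS_y^\star$ gives \eqref{old} with a smaller coefficient on $\kappa$. No slope bound is needed in that case.

(2) The gain comes from $\eta>0$. Test mass covered by the virtual samples leaves the total variation term and is charged to $J$. Unlike $\aTV$, the quantity $J$ can vanish for a perfect classifier, because it is measured within classes.

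(3) The sources need no density and no connected support, and $g$ may be unbounded. The coefficient of $\eta BDJ$ is one in every dimension and for every $T$.

(4) The last term can also be replaced by $\sup g$ times the class average of the Wasserstein distances $W_1(\calT_y,(1-\eta)\calS^\star_y+\eta\calM_y)$. The usual Lipschitz--Wasserstein bound is then again the case $\eta=0$.

\medskip
The case $\eta=1$ has a simple form, with no assumption on the test environment.

\begin{corollary}\label{cor}
Assume (i) and $\beta=1/(T-1)$. For any $\calT$, let $\epsilon_B=\frac1K\sum_y\sup_A[\calT_y(A)-B\mu_y(A)]$. Then
\[
\BER_{\calT}\le\BER_{\calS}+\inf_{B\ge1}\big\{BDJ+\aTV(\Phi)\,\epsilon_B\big\}.
\]
If $\calT_y\ll\mu_y$ for all $y$, the infimum tends to zero with $J$, even when $\epsilon_0=1$.
\end{corollary}

\subsection{Tightness and the critical Dirichlet parameter}

\begin{theorem}\label{tight}
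Fix $T\ge2$. The following hold for binary classification with the 0--1 loss.
\begin{enumerate}[label=(\alph*)]
\item For all $\alpha\in(0,1]$ and $\kappa,\epsilon\ge0$ with $\kappa/\alpha+\epsilon\le1$, equality holds in \eqref{new} for an instance with $\eta=0$ and $\aTV(\Phi)=\alpha$.
\item Let $\beta=1/(T-1)$. Over instances with $\eta=1$ and $\kappa=\epsilon=0$, the supremum of $(\BER_{\calT}-\BER_{\calS})/(BDJ)$ lies in $[1-1/T,1]$. It equals $1$ when $T=2$.
\item Let $\beta>1/(T-1)$. There are fixed environments with $\calT_y=\mu_y$, and a sequence of representations with $\BER_{\calS}=\kappa=0$, such that $J\to0$ and $\BER_{\calT}\to1$.
\end{enumerate}
\end{theorem}

Above the threshold, a small $J$ therefore does not even protect the virtual samples on which it is computed. The value $\beta=1$ used in \cite{shui} is exactly critical for two sources and is above the threshold for three or more.

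The construction in (c), taken with $\beta=1/(T-1)$, also proves a benefit of regularization. In that instance some invariant representations have zero source error and test error close to one. Moreover $\epsilon_0=1$, so \eqref{old} is at least $1/2$ for every representation. The minimum of $\BER_{\calS}+J$ is zero, and by Corollary~\ref{cor} every minimizer has zero test error.

\subsection{Arbitrary interpolations of the sources}

Condition (iv) fails when the test weights are fixed or adversarial, since $\calM_y$ may then be singular with respect to $\mu_y$. Call $\calM_y$ an \emph{interpolation} if it is the law of $\sum_tw_tx_t$, where the $x_t\sim\calS_{t,y}$ are independent and $w\in\Delta$ is any random vector, possibly depending on the $x_t$.

Suppose that $g\le L$ on the convex hull of the source supports of each class. This alone bounds the excess error by $LD$. We ask how much is gained when also $J\le uL$, for $u\in(0,1)$. With $\ell=\log(1/u)$, define
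\[
\psi_T(u)=
\begin{cases}
\min\Big\{1,\sqrt{\log(eT/\ell)/\ell}\Big\}, & \ell\le T,\\[4pt]
u^{1/(T-1)}/\sqrt T, & \ell>T.
\end{cases}
\]
The \emph{subset sampler} first draws $k\in\{2,\dots,T\}$, with probability $2^{1-k}$ for $k<T$ and $2^{2-T}$ for $k=T$. It then selects $k$ sources uniformly at random and gives them $\mathrm{Dirichlet}(1,\dots,1)$ weights.

\begin{theorem}\label{minimax}
There are universal constants $c,C>0$ such that the following hold for all $T\ge2$ and $u\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Assume (i)--(iii), with each $\calM_y$ an interpolation and $L$ as above. If $J\le uL$ under the subset sampler, then
\[
\BER_{\calT}\le\BER_{\calS}+(1-\eta)\Big(1-\frac1T\Big)\kappa+C\eta\,LD\,\psi_T(u)+\aTV(\Phi)\,\epsilon .
\]
\item Let $LD\le1$. There are binary source environments with the following property. For every law $\nu$ on $\Delta$, some representation and some interpolated test environment satisfy, under the 0--1 loss,
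\[
\BER_{\calS}=\kappa=0,\qquad J\le uL,\qquad \BER_{\calT}\ge c\,LD\,\psi_T(u).
\]
\item For $\nu=\mathrm{Dirichlet}(1,\dots,1)$, the lower bound in (b) can be replaced by $LD\,u^{1/(T-1)}/\sqrt8$.
\end{enumerate}
\end{theorem}

One sampler, which depends neither on the data nor on $u$, thus matches every sampler designed with knowledge of both. For $\ell\ge1$ we have $\psi_T(u)\le\sqrt{\log(eT)/\ell}$. To reduce the excess error from $LD$ to $\zeta LD$, it is therefore enough that $J/L\le T^{-O(1/\zeta^2)}$ under the subset sampler. With $\beta=1$, one needs $J/L\le(\sqrt8\,\zeta)^{T-1}$.

\subsection{Sufficient conditions for controlling the slope}

For a locally Lipschitz embedding $\phi$, let $\|\nabla\phi(x)\|$ denote its local Lipschitz constant. Where $\phi$ is differentiable, this is at most the Frobenius norm of the Jacobian.

\begin{lemma}\label{jac}
If $\Phi(\cdot|x)=\mathcal N(\phi(x),\sigma^2I)$, then $g=\|\nabla\phi\|/(\sigma\sqrt{2\pi})$ is a slope bound for every classifier and every loss in $[0,1]$. If $\Phi(\cdot|x)=\delta_{\phi(x)}$ and each $z\mapsto\calL(h(z),y)$ is $L_h$-Lipschitz, then $g=L_h\|\nabla\phi\|$ is a slope bound.
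\end{lemma}

\section{Practical Implementations}

The analysis suggests two changes to the regularizer of \cite{shui}: mix samples of one class, and change the law of the weights. Each virtual sample still costs one Jacobian.

\begin{algorithm}[h]
\caption{Class-conditional Jacobian penalty}
\begin{algorithmic}[1]
\State Draw a uniform label $y$, then $x_t\sim\calS_{t,y}$ independently for $t=1,\dots,T$.
\State Draw $\gamma\sim\mathrm{Dirichlet}(\frac1{T-1},\dots,\frac1{T-1})$ for Theorem~\ref{main}, or use the subset sampler for Theorem~\ref{minimax}.
\State \textbf{return} the Frobenius norm of the Jacobian of $\phi$ at $\tilde x=\sum_t\gamma_tx_t$.
\end{algorithmic}
\end{algorithm}

For a Gaussian embedding with continuously differentiable $\phi$ and the critical Dirichlet weights, Corollary~\ref{cor} and Lemma~\ref{jac} give
\[
\BER_{\calT}\le\BER_{\calS}+\lambda_1\E\|\nabla\phi(\tilde x)\|_F+\epsilon_B
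\qquad\text{whenever}\quad B=\frac{\lambda_1\sigma\sqrt{2\pi}}{D}\ge1 .
\]
The penalized source error is thus itself a bound on the test error, up to the test mass not covered by $B\mu_y$. The weight $\lambda_1$ determines how large a family of test environments is covered.

\section{Related Work}

\paragraph{Bounds for unseen environments}
The closest work is \cite{shui}, from which we take the setting and the virtual samples. Comparing the test environment with mixtures of sources appears in Albuquerque et al.\ \cite{alb}. Wasserstein bounds were given by Shen et al.\ \cite{shen} for Lipschitz predictors and by Kumar et al.\ \cite{kumar} for randomized ones. Lyu et al.\ \cite{lyu} and Yeom et al.\ \cite{yeom} use Wasserstein distances between latent distributions. These distances involve the unseen environment, and the usual way to transfer them to the input space costs a global Lipschitz constant. None of these bounds is controlled by $J$. For instance, place the sources at the vertices of a regular simplex and the test point at its center. The Lipschitz--Wasserstein term is then at least $LD/2$, whereas the term in Theorem~\ref{minimax} tends to zero with $J$.

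\paragraph{Relation with gradient penalties}
Milne and Nachman \cite{milne} bound the difference between the means of a function under two distributions by its gradient norm on uniform interpolations. Their inequality is the two-source ancestor of Lemma~\ref{hardy}. They also obtain a Poincar\'e inequality for the interpolation law under assumptions on the densities. Munn et al.\ \cite{munn} bound transfer performance by a mean squared Jacobian norm, assuming that the data satisfy a Poincar\'e inequality. Feng et al.\ \cite{feng} study $L^2$ Poincar\'e inequalities for Dirichlet laws. Our problem requires an $L^1$ comparison with the values at the vertices of the simplex, and this is the origin of the threshold.

\paragraph{Relation with data augmentation}
Training on convex combinations is mixup \cite{mixup}, and mixing one class across domains is used by Yao et al.\ \cite{yao}. If $\calT_y\le B\mu_y$, a change of measure bounds the test error of one classifier by $B$ times its error on virtual samples. Theorem~\ref{main} keeps the coefficient one on the source error. For Gaussian embeddings, its penalty serves all classifiers at once.

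\paragraph{Proof techniques}
Lemma~\ref{hardy} applies the one-dimensional weighted Hardy inequality \cite{muck} along rays. The proof of Theorem~\ref{minimax} uses Maurey's sampling argument \cite{pisier}, the contraction argument behind Morrey's inequality, and standard packings. The shape of $\psi_T$ is that of the entropy numbers of $\ell_1$ in $\ell_2$, found by Sch\"utt \cite{schutt}. What we add there is a single sampler that attains this rate at all scales from a first moment of the slope.

\section{Conclusion}

We strengthened the bound of \cite{shui} so that it depends on the mean Jacobian norm on virtual samples. We found the exact range of Dirichlet parameters for which such a bound holds, and an optimal sampler for arbitrary interpolations. The results concern population quantities and class-conditional mixing, and we report no experiments. The gain requires the test environment to overlap the virtual samples or to be close to an interpolation, and $B$ can be large for high-dimensional data.

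\section*{Appendix: Proof}

Write $r_{t,y}=\E_{\calS_{t,y}}f_y$ and $r_y=\frac1T\sum_tr_{t,y}$, so that $\BER_{\calS}=\frac1K\sum_yr_y$. For given points $x_1,\dots,x_T$ and $w\in\Delta$, write $x(w)=\sum_tw_tx_t$.

\subsection*{Proof of Proposition~\ref{prop}}

Let $\alpha=\aTV(\Phi)$ and $q_y(x)=\PP(h(z)=y\mid x)$. Each $q_y$ has oscillation at most $\alpha$.

(a) Number the labels $1,\dots,K$. For any points $a_1,\dots,a_K$,
\[
\sum_yq_y(a_y)\le\sum_yq_y(a_1)+(K-1)\alpha=1+(K-1)\alpha .
\]
Averaging over $a_y\sim\calS_{t,y}$ gives $\BER_{\calS_t}\ge(1-\alpha)(1-1/K)$. Hence $U\ge(1-\alpha)(1-1/K)+\alpha\epsilon_0$.

(b) Let the labels be $0,1$, and let $\omega\le\alpha<1$ be the oscillation of $q_1$. It is positive because $\BER_{\calS}<1/2$. Let $\Phi'(\cdot|x)$ be Bernoulli with mean $(q_1(x)-\inf q_1)/\omega$, and let $h'(z)=z$. Then $\aTV(\Phi')=1$, invariance holds with $\kappa'=\kappa/\omega$, and $\BER_{\calS}-\frac12=\omega(\BER'_{\calS}-\frac12)$. The new bound $U'$ therefore satisfies $\omega(U'-\frac12)\le U-\frac12<0$. Since $\omega<1$, this gives $U'<U$. \qed

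\subsection*{Proof of Theorem~\ref{main}}

We need two lemmas. The first compares a virtual sample with the points that produced it.

\begin{lemma}\label{hardy}
Let $f,g$ satisfy \eqref{slope}, and let $x_1,\dots,x_T$ have pairwise distances at most $D$. If $\gamma\sim\mathrm{Dirichlet}(\beta,\dots,\beta)$ and $(T-1)\beta\le1$, then
\[
\sum_{t=1}^T\E|f(x(\gamma))-f(x_t)|\le\frac D\beta\,\E g(x(\gamma)).
\]
\end{lemma}

\begin{proof}
Fix $t$ and put $a=(T-1)\beta$. The variable $R=1-\gamma_t$ has density $p(r)=c_0r^{a-1}(1-r)^{\beta-1}$ and is independent of $v=\sum_{i\ne t}\gamma_ix_i/R$. We have $x(\gamma)=x_t+R(v-x_t)$ and $\|v-x_t\|\le D$. Since $a\le1$,
\[
\PP(R>r)\le c_0r^{a-1}\int_r^1(1-s)^{\beta-1}ds=\frac{(1-r)p(r)}{\beta}.
\]
By \eqref{slope}, Tonelli's theorem and independence,
\begin{align*}
\E|f(x(\gamma))-f(x_t)|
&\le D\int_0^1\PP(R>r)\,\E g(x_t+r(v-x_t))\,dr\\
&\le\frac D\beta\int_0^1(1-r)p(r)\,\E g(x_t+r(v-x_t))\,dr
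=\frac D\beta\,\E[\gamma_t\,g(x(\gamma))].
\end{align*}
Sum over $t$ and use $\sum_t\gamma_t=1$.
\end{proof}

The second lemma replaces the losses at these points by their population mean.

\begin{lemma}\label{dec}
Let $Z_1,\dots,Z_T\in[0,1]$ be independent, and let $r=\frac1T\sum_t\E Z_t$. Every random variable $X\in[0,1]$, however it depends on the $Z_t$, satisfies
\[
\E(X-r)_+\le\frac1{T-1}\sum_{t=1}^T\E|X-Z_t| .
\]
\end{lemma}

\begin{proof}
First let all variables take values in $\{0,1\}$, and put $N=\sum_tZ_t$. Then $\E N=Tr$, and $\operatorname{Var}N\le Tr(1-r)$ by independence and concavity. Also $(X-r)_+=(1-r)X$ and $\sum_t|X-Z_t|=N+X(T-2N)$. The claim is therefore equivalent to
\[
\E[XW]\le Tr,\qquad\text{where } W=2N-1-(T-1)r .
\]
We have $\E W=Tr-(1-r)$ and
\[
\E W^2\le(Tr-(1-r))^2+4Tr(1-r)=(Tr+1-r)^2 .
\]
Thus $\E[XW]\le\E W_+\le\frac12\big(\E W+\sqrt{\E W^2}\big)\le Tr$.

In general, let $X^s=\mathbf 1\{X>s\}$, $Z_t^s=\mathbf 1\{Z_t>s\}$ and $r^s=\frac1T\sum_t\E Z^s_t$. Then
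\[
(X-r)_+\le\int_0^1(X^s-r^s)_+\,ds,\qquad |X-Z_t|=\int_0^1|X^s-Z_t^s|\,ds .
\]
Integrating the binary case over $s$ completes the proof.
\end{proof}

We now prove the theorem. Let $P_y=(1-\eta)\calS^\star_y+\eta\calM_y$. Since the loss lies in $[0,1]$, the oscillation of $f_y$ is at most $\aTV(\Phi)$. Hence
\[
\E_{\calT_y}f_y-\E_{P_y}f_y\le\aTV(\Phi)\,\TV(\calT_y,P_y).
\]
The left side is also at most $(\sup g)\,W_1(\calT_y,P_y)$, which gives the variant in Discussion (4).

By (ii), $r_{t,y}-r_y=\frac1T\sum_{i\neq t}(r_{t,y}-r_{i,y})\le(1-1/T)\kappa$ for each $t$. The same bound follows for $\E_{\calS_y^\star}f_y-r_y$. So (i)--(iii) imply
\begin{equation}\label{red}
\BER_{\calT}\le\BER_{\calS}+(1-\eta)\Big(1-\frac1T\Big)\kappa+\eta\,\Gamma+\aTV(\Phi)\epsilon,
\qquad \Gamma=\frac1K\sum_y(\E_{\calM_y}f_y-r_y).
\end{equation}
To bound $\Gamma$, use $\calM_y\le B\mu_y$, then Lemma~\ref{dec} with $X=f_y(\tilde x)$ and $Z_t=f_y(x_t)$, and then Lemma~\ref{hardy} conditionally on $x_1,\dots,x_T$:
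\[
\E_{\calM_y}f_y-r_y\le B\,\E(f_y(\tilde x)-r_y)_+
\le\frac B{T-1}\sum_t\E|f_y(\tilde x)-f_y(x_t)|
\le\frac{BD}{(T-1)\beta}\,\E_{\mu_y}g .
\]
Averaging over $y$ gives $\Gamma\le BDJ/((T-1)\beta)$. \qed

\subsection*{Proof of Corollary~\ref{cor}}

Let $e_y=\sup_A[\calT_y(A)-B\mu_y(A)]$. The minimum $Q_y=\calT_y\wedge B\mu_y$ of the two measures has mass $1-e_y$. The measure $B\mu_y-Q_y$ has mass $B-1+e_y\ge e_y$. Adding a suitable fraction of it to $Q_y$ gives a probability distribution $\calM_y\le B\mu_y$ with $\TV(\calT_y,\calM_y)\le e_y$. Apply Theorem~\ref{main} with $\eta=1$.

If $\calT_y\ll\mu_y$, then $e_y=\E_{\mu_y}(d\calT_y/d\mu_y-B)_+\to0$ as $B\to\infty$. This gives the last claim. \qed

\subsection*{Proof of Theorem~\ref{tight}}

\paragraph{Realizing a loss profile}
Given a Lipschitz $f:\R^{d}\to[0,1]$ and source and test distributions on $\R^{d}$, we build a binary problem on $\R^{d+1}$. Class $y\in\{0,1\}$ uses a copy of these distributions in the hyperplane whose last coordinate is $3y$. Put
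\[
\chi(s)=\min\{1,(s-1)_+\},\qquad q(x,s)=(1-\chi(s))f(x)+\chi(s)(1-f(x)).
\]
Let $\Phi(\cdot|x,s)$ be Bernoulli with mean $q(x,s)$, let $h(z)=z$, and let $g=\lip q$. On the hyperplane of class $y$, the expected 0--1 loss $f_y$ equals $f$, and $g$ equals $\lip f$. The coefficient $\aTV(\Phi)$ is the oscillation of $q$. The smallest valid $\kappa$ is the largest difference between two source means of $f$. It therefore suffices to specify $f$ and the distributions of one class.

\paragraph{Part (a)}
On $\R$ let $f(x)=\frac{1-\alpha}2+\alpha\min\{1,x_+\}$, and put $s=\kappa/\alpha$. The first source is $(1-s)\delta_0+s\delta_1$ and the others are $\delta_0$. The test distribution is $(1-s-\epsilon)\delta_0+(s+\epsilon)\delta_1$, at distance $\epsilon$ from the first source. Then $\aTV(\Phi)=\alpha$ and
\[
\BER_{\calT}-\BER_{\calS}=\alpha(s+\epsilon)-\alpha s/T=(1-1/T)\kappa+\alpha\epsilon .
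\]

\paragraph{Part (b)}
The upper bound is Theorem~\ref{main}. For the lower bounds, let every source be $s\delta_0+(1-s)\delta_1$, so that $D=1$ and $\kappa=0$. Let $0<\tau<1/2$.

Take $f(x)=\min\{1,x_+/\tau\}$, and let the test distribution be the virtual law, so that $B=1$. The source error is $1-s$. When exactly one $x_t$ is zero, $\tilde x\sim\mathrm{Beta}(1,\beta)$. Hence
\[
\PP(\tilde x\le\tau)=Ts\pi_\tau+O(s^2),\qquad\pi_\tau=1-(1-\tau)^\beta .
\]
Moreover $\BER_{\calT}\ge1-\PP(\tilde x\le\tau)$ and $J=\PP(\tilde x\le\tau)/\tau$. Letting $s\to0$ shows that the supremum is at least $\tau(1-T\pi_\tau)/(T\pi_\tau)$. As $\tau\to0$, this tends to $1/(T\beta)=1-1/T$.

For $T=2$, the virtual law consists of atoms at $0$ and $1$ plus $2s(1-s)$ times the uniform law on $[0,1]$. Take that uniform law as test distribution, with $B=1/(2s(1-s))$, and take $f(x)=\min\{1,(1-\tau-x)_+/\tau\}$. Then $BDJ=1$ and $\BER_{\calT}-\BER_{\calS}\ge1-2\tau-s$. Let $s,\tau\to0$.

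\paragraph{Part (c)}
Let source $t$ be the point mass at the basis vector $e_t\in\R^T$. The virtual law is then $\nu$, and we take it as test distribution. Put $f(x)=\min\{1,\min_t\|x-e_t\|/\tau\}$. The source error and $\kappa$ are zero. Since $\nu$ gives no mass to the vertices, $\BER_{\calT}\to1$ as $\tau\to0$. Since $\|\gamma-e_t\|\ge1-\gamma_t$ and $1-\gamma_t\sim\mathrm{Beta}((T-1)\beta,\beta)$,
\[
J\le\frac T\tau\,\PP(1-\gamma_1\le\tau)=O\big(\tau^{(T-1)\beta-1}\big)\longrightarrow0 .
\]
Only this last limit uses $\beta>1/(T-1)$. The profile $f\equiv0$ has $\BER_{\calS}=J=0$, which justifies the remark following the theorem. \qed

\subsection*{Proof of Theorem~\ref{minimax}(a)}

By \eqref{red}, it suffices to show that $H:=\Gamma/(LD)\le C\psi_T(u)$. Clearly $H\le1$.

Fix a class and write $f=f_y$. Fix source samples $x_1,\dots,x_T$ and any $w\in\Delta$. Put $\bar f=\frac1T\sum_tf(x_t)$ and $j=\E_{\gamma\sim\nu}g(x(\gamma))$. Averaged over samples and classes, $\bar f$ and $j$ become $\BER_{\calS}$ and $J$.

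If $T=2$, then $\nu$ is uniform on the segment, and \eqref{slope} gives $|f(x(w))-\bar f|\le Dj$. Thus $H\le u\le\sqrt2\,\psi_2(u)$.

Let $T\ge3$. We claim that for every integer $n\ge2$, with $m=\min\{n,T\}$,
\begin{equation}\label{scale}
|f(x(w))-\bar f|\le LD\,\frac{\sqrt m}{n}+Dj\,\Big(\frac{45T}m\Big)^m\Big(\frac nm\Big)^{T-2}.
\end{equation}
For $F\subseteq\{1,\dots,T\}$, let $U_F$ be the uniform law on the face of $\Delta$ spanned by $F$. If $|F|=k\ge2$, the sampler selects $F$ with probability at least $2^{1-k}/\binom Tk$. Since $\binom Tk\le(eT/m)^m$ for $k\le m$,
\begin{equation}\label{face}
G:=\max_{2\le|F|\le m}\E_{\gamma\sim U_F}\,g(x(\gamma))\le2^{m-1}(eT/m)^m\,j .
\end{equation}
We move from $w$ to the vertices in four steps. The first two are charged to $L$ and the last two to $G$.

\paragraph{Step 1: rounding}
The fractional parts of $nw_1,\dots,nw_T$ sum to an integer $r\le m$. If $r>0$, draw $r$ independent indices with probabilities proportional to these fractional parts. Add their counts to the vector $\lfloor nw\rfloor$. The result $N$ has nonnegative integer entries with sum $n$, and $\E N=nw$. A random point in a set of diameter $D$ has variance at most $D^2/2$. Hence some outcome satisfies
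\[
\|x(N/n)-x(w)\|\le D\sqrt{m/2}\,/n .
\]
Fix such an $N$. Its support $F=\{t_1,\dots,t_k\}$ has $k\le m$ elements. If $k=1$, go to Step 4. Otherwise put $q=k-1$.

\paragraph{Step 2: perturbing}
With $V_1,\dots,V_q$ independent and uniform on $[-\frac12,\frac12]$, let
\[
\xi=\frac1n\Big(N+\sum_{i=1}^qV_i(e_{t_i}-e_{t_{i+1}})\Big).
\]
Each entry of $N$ in $F$ is at least one and changes by at most one, so $\xi$ lies in the face of $F$. By independence, $\E\|x(\xi)-x(N/n)\|\le D\sqrt{m/12}\,/n$. Since $1/\sqrt2+1/\sqrt{12}<1$,
\[
|f(x(w))-\E f(x(\xi))|\le LD\sqrt m/n .
\]
The map from $(V_1,\dots,V_q)$ to $(\xi_{t_1},\dots,\xi_{t_q})$ is affine and triangular, with determinant $n^{-q}$. In these coordinates $U_F$ has density $q!$. So the density of $\xi$ with respect to $U_F$ is at most $b=n^q/q!$, and $1\le b\le e^m(n/m)^q$.

\paragraph{Step 3: spreading over the face}
Let $\gamma\sim U_F$ be independent of $\xi$, and put $\tau=b^{-1/q}\le1$. Consider the density of $(1-s)\xi+s\gamma$ with respect to $U_F$. Conditioning on $\gamma$ bounds it by $b(1-s)^{-q}$, and conditioning on $\xi$ bounds it by $s^{-q}$. It is therefore at most
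\[
\max\{\tau(1-s),s\}^{-q}\le3^q(\tau+s)^{-q}.
\]
By \eqref{slope},
\[
|\E f(x(\xi))-\E f(x(\gamma))|\le DG\,3^q\int_0^1(\tau+s)^{-q}\,ds .
\]
The integral is always at most $b$, and it is at most $b^{1-1/q}$ when $q\ge2$. Use the first bound if $q\le T-2$ and the second if $q=T-1$. In both cases this step costs at most $DG\,3^{m-1}e^m(n/m)^{T-2}$.

\paragraph{Step 4: descending to the vertices}
Let $F'\subseteq F$ have $k'\ge2$ elements, and let $a\in F'$. A point $\gamma\sim U_{F'}$ can be written as $(1-V)\gamma'+Ve_a$, with $\gamma'\sim U_{F'\setminus\{a\}}$ independent of $V\sim\mathrm{Beta}(1,k'-1)$. The tail $\PP(V>s)=(1-s)^{k'-1}$ is at most the density of $V$ at $s$. Therefore
\[
\E|f(x(\gamma))-f(x(\gamma'))|\le D\int_0^1\PP(V>s)\,\E g\big(x((1-s)\gamma'+se_a)\big)\,ds\le DG .
\]
After $k-1\le m-1$ such moves we reach a vertex $x_i$. Applying \eqref{slope} to the edges at $x_i$ gives $|f(x_i)-\bar f|\le DG$. This step costs at most $mDG$.

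Steps 3 and 4 together cost at most $DG(3e)^m(n/m)^{T-2}$. With \eqref{face} and $6e^2<45$, this proves \eqref{scale}.

\paragraph{Choosing the scale}
Inequality \eqref{scale} holds for every $w$, so it can be averaged over any interpolation. For all $n\ge2$ we obtain
\begin{equation}\label{H}
H\le\frac{\sqrt m}n+u\Big(\frac{45T}m\Big)^m\Big(\frac nm\Big)^{T-2}.
\end{equation}

Suppose $\ell\le T$. Put $\Lambda=\log(eT/\ell)\ge1$ and $\theta=\ell/\Lambda$, so that $\psi_T(u)=\min\{1,\theta^{-1/2}\}$. If $\theta<40$, then $H\le1\le8\psi_T(u)$. Otherwise take $n=\lfloor\theta/20\rfloor$, so that $2\le n\le T$ and $n\ge\theta/40$. Since $s\log(45T/s)$ increases on $(0,T]$,
\[
n\log\frac{45T}n\le\frac\theta{20}\big(\log900-1+\Lambda+\log\Lambda\big)\le\frac{8\theta\Lambda}{20}\le\frac\ell2 .
\]
Thus \eqref{H} gives $H\le\sqrt{40/\theta}+e^{-\ell/2}\le8\theta^{-1/2}=8\psi_T(u)$.

Suppose $\ell>T$, and put $v=u^{1/(T-1)}$. If $v>1/400$, apply the previous case with $e^{-T}$ in place of $u$. It gives $H\le8/\sqrt T\le3200\,\psi_T(u)$. If $v\le1/400$, take $n=Tz$ with $z=\lfloor1/(400v)\rfloor\ge1/(800v)$. Since $\sqrt T\,45^T\le400^{T-1}$ for $T\ge3$,
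\[
H\le\frac{1+\sqrt T\,45^T(vz)^{T-1}}{z\sqrt T}\le\frac2{z\sqrt T}\le1600\,\psi_T(u).
\]
So $C=3200$ suffices. \qed

\subsection*{Proof of Theorem~\ref{minimax}(b) and (c)}

We use the realization from the proof of Theorem~\ref{tight}. Source $t$ is the point mass at $x_t=De_t/\sqrt2$. Suppose that a closed Euclidean ball with center $w\in\Delta$ and radius $\rho\le1$ contains no vertex of $\Delta$ and has $\nu$-mass at most $u$. Take
\[
f(x)=L\big(\rho D/\sqrt2-\|x-x(w)\|\big)_+\in[0,1],
\]
and let the test distribution be the point mass at $x(w)$, which is an interpolation. Then $\lip f\le L$, $\BER_{\calS}=\kappa=0$, $J\le uL$ and $\BER_{\calT}=LD\rho/\sqrt2$. It remains to find such a ball with a large radius. Put $v=u^{1/(T-1)}$.

For (c), take $\rho=v/2$ and $w=(1-\rho)e_1+\rho e_2$. The ball contains no vertex. It lies in the set $\{1-\gamma_1\le v\}$, whose uniform mass is $v^{T-1}=u$.

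For (b), it suffices to find at least $1/u$ disjoint balls that avoid the vertices, since one of them has mass at most $u$ under any $\nu$. We use two packings.

\paragraph{Volume packing}
Let $\rho=v/(27\sqrt T)$ and $q=T-1$. Take a maximal set of points of $\Delta$ with pairwise distances greater than $2\rho$, and let $M$ be its size. The balls of radius $2\rho$ around them cover $\Delta$. Projecting on the first $q$ coordinates and comparing volumes gives
\[
1/q!\le M(2\rho)^q(2\pi e/q)^{q/2}.
\]
Hence $M\ge(9\rho\sqrt T)^{-q}=3^q/u\ge T+1/u$. The balls of radius $\rho$ are disjoint, and at most $T$ of them contain a vertex. This proves (b) when $\ell>T$.

When $\ell\le T$, define $\Lambda$ and $\theta$ as above and let $\Theta=\max\{\theta,1\}$, so that $\psi_T(u)=\Theta^{-1/2}$. Here $v\ge e^{-2}$. If $T<1296\,\Theta$, the same packing has $\rho\ge\psi_T(u)/(972e^2)$.

\paragraph{Subset packing}
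In the remaining case, $\ell\le T$ and $T\ge1296\,\Theta$. Let $k=\lceil8\Theta\rceil\le9\Theta$. By a union bound, a uniform $k$-subset of $\{1,\dots,T\}$ shares more than $k/2$ elements with a given $k$-subset with probability at most $2^k(k/T)^{k/2}$. Greedy selection therefore gives $M\ge(T/(4k))^{k/2}$ subsets with pairwise intersections of size at most $k/2$. Since $T/(4k)\ge\sqrt{T/\Theta}$ and $\theta\le\min\{\Theta,\ell\}$,
\[
\log M\ge2\Theta\log\frac T\Theta\ge\Theta\log\frac{eT}\Theta\ge\theta\log\frac{eT}\theta\ge\theta\Lambda=\ell .
\]
The barycenters of the corresponding faces are at distance at least $1/\sqrt k$ from each other, and at least $7/8$ from every vertex. The radius $\rho=1/(3\sqrt k)\ge\psi_T(u)/9$ therefore works. \qed

\subsection*{Proof of Lemma~\ref{jac}}

For a standard normal variable $Z$,
\[
\TV\big(\mathcal N(a,\sigma^2I),\mathcal N(b,\sigma^2I)\big)=\PP\Big(|Z|\le\frac{\|a-b\|}{2\sigma}\Big)\le\frac{\|a-b\|}{\sigma\sqrt{2\pi}} .
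\]
In the Gaussian case this gives $|f_y(x)-f_y(x')|\le\|\phi(x)-\phi(x')\|/(\sigma\sqrt{2\pi})$. In the deterministic case the same holds with the factor $L_h$. In both cases $f_y$ is locally Lipschitz and $\lip f_y\le g$. Its restriction to a segment is absolutely continuous, and integrating the derivative gives \eqref{slope}. \qed

\end{document}
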